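# Shortest Valid Confidence Sets for Neural Network Estimators in Generalized Nonparametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for subject-specific means estimated by deep neural networks (DNNs) rest on conditions about the regression function, the optimizer and the variability of the trained network, which cannot be checked. We determine what is achievable without such conditions in generalized nonparametric regression models. For every regular one-parameter exponential family with at least three support points, we calibrate an arbitrary fit on held-out data. The resulting confidence sets have finite-sample coverage for every design and every measurable regression function. We find their asymptotic length, including the constant, and prove a matching local minimax lower bound over all valid procedures. The constant solves a polynomial moment problem whose degree changes as the error of the fit crosses $n^{-1/4},n^{-1/8},n^{-1/12},\dots$. In particular, even if the studentized errors are exactly normal, no valid recalibration of a polynomially consistent fit can report the critical value 1.96. For an error of order $n^{-a}$, the optimal 95% value is 4.47 when $1/8<a<1/4$, and it is 2.68 when $1/12<a<1/8$ and the outcome takes at least five values. For faster fits we obtain an explicit efficiency bound, which holds at each fixed regression function and is attained by DNNs.

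## 1 Introduction

Let $y$ be an outcome and $\mathbf x$ a covariate vector. A fitted value of $\mathbb E(y|\mathbf x)$ can guide a decision about an individual only if we know how far it may be from the truth. Prediction intervals do not tell us, because their length is dominated by the noise in $y$.

Meng and Li (2025) study this problem for DNNs in generalized nonparametric regression models (GNRMs), where $y$ given $\mathbf x$ follows an exponential family. Following Wager and Athey (2018), their ensemble subsampling method (ESM) averages networks trained on subsamples. It reports a normal interval with a jackknife standard error, intended to cover at most covariate values. The guarantee requires a compositional Hölder regression function (Schmidt-Hieber, 2020), nearly global optimization, a small bias, and a lower bound on the first Hoeffding projection of the trained network. The authors single out the last condition as one to be relaxed. Related ensemble theory has since been developed for Cox models and repeated measurements (Ghosal et al., 2026; Li, 2026). We ask how short a valid confidence set can be when all of these conditions are dropped and only the GNRM is kept.

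Several lines of work bear on this question. For Bernoulli outcomes, Barber (2020) found the limiting length of the best distribution-free interval and showed that it does not vanish; see also Lee and Barber (2021). For Gaussian outcomes with known variance, Li (1989) showed that honest confidence balls shrink no faster than $n^{-1/4}$. Cai et al. (2014) obtained rate-optimal bands with average coverage over Hölder classes. Armstrong et al. (2022) compute critical values for empirical Bayes intervals from estimated second and fourth moments of the bias, with the choice of moments left to the analyst. Kim and Sen (2026) and Xie (2026) instead estimate the whole prior, and Zheng et al. (2026) construct conformal sets for latent parameters. To our knowledge, none of these works identifies the optimal constant when the error of the fit tends to zero, which is the regime of a consistent network.

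Our contributions are as follows. First, we construct a calibration method that is valid in finite samples for any fit, and whose sets shrink for every family with more than two support points. Second, and mainly, we prove that this single method has the optimal length, with the exact constant, without knowing the size of the error. An error of size $\tau$ reveals its $k$th moment only if $\tau^k\sqrt n$ is not small, and we show that these moments are all that a valid procedure can use. Third, we derive the critical value that must replace the normal quantile in intervals of the ESM type, and an efficiency bound for fast fits.

We borrow several ideas. The reduction to random effects, and the description of randomized sets by inclusion probabilities, follow Barber (2020), whose bound is a first-moment analogue of ours. Polynomial bounds on tail probabilities are classical (Karlin and Studden, 1966), as is the use of orthogonal polynomials to detect mixing (Lindsay, 1995). Moment matching in lower bounds appears in Lepski et al. (1999), Heinrich and Kahn (2018) and Wu and Yang (2020).

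Section 2 introduces the model and the method. Section 3 states the results, Section 4 evaluates the constants, and Section 5 concludes. All proofs are in the Supplementary Material.

*Notation.* We write $a_+=\max(a,0)$, $\|\cdot\|_2$ for the $L^2(\mathbb P_{\mathbf x})$ norm, $\Rightarrow$ for weak convergence, and $z_{1-\alpha/2}$ for the standard normal quantile. The constant $C$ may change between lines.

## 2 The Preamble

### 2.1 Generalized Nonparametric Regression

We observe iid pairs $(\mathbf x_i,y_i)$, $i\le n$, with $\mathbf x\sim\mathbb P_{\mathbf x}$ on a Borel set $\mathcal X\subset\mathbb R^p$ and
$$p(y|\mathbf x)=\exp\{yf_0(\mathbf x)-\psi(f_0(\mathbf x))\}\tag{1}$$
with respect to a known measure $\nu$. Here $f_0$ is any measurable map into $\Theta=\{\psi<\infty\}$. The target is $\mu_0(\mathbf x)=\psi'(f_0(\mathbf x))$, which lies in $\mathcal M=\psi'(\Theta)$. Let $K\le\infty$ be the number of support points of $\nu$.

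We index the family by its mean, writing $P_\mu$, $p_\mu$, $E_\mu$ and $V(\mu)$ for the law, density, expectation and variance. Put $D_i(m,y)=\partial_m^ip_m(y)/p_m(y)$. Since $D_1=(y-m)/V(m)$ and $D_{i+1}=D_1D_i+\partial_mD_i$, the function $D_i$ is a polynomial in $y$ of degree $i$ with leading coefficient $V(m)^{-i}$.

For $i<K$, let $\pi_i(m,\cdot)$ be the monic orthogonal polynomial of degree $i$ under $P_m$, and define
$$W_i(m)=\frac{(i!)^2V(m)^{2i}}{E_m\pi_i^2}.$$
This is the Bhattacharyya (1946) variance bound for estimating $(\mu-m)^i$ at $\mu=m$. In particular $W_2=4V^2/(2+V'')$.

### 2.2 Fitted Networks and Valid Confidence Sets

Let $\hat\mu:\mathcal X\to\mathcal M_0\subset\mathcal M$ be a fit trained on separate data, on which we condition. For a network with output truncated to $[-F,F]\subset\Theta$, take $\mathcal M_0=\psi'([-F,F])$.

Let $S(\mathbf x)\in\mathcal S$ be a summary vector whose first coordinate is $\hat\mu(\mathbf x)$. It may also contain a normalized standard error $\sigma(S(\mathbf x))$, such as that of ESM, and any covariates. For $s\in\mathcal S$ we denote the first coordinate by $m_s$ and write $W_i(s)=W_i(m_s)$.

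A procedure returns a jointly measurable function $\varphi(\mathbf x,\mu)\in[0,1]$, which may depend on the data and on independent randomization. It is the probability that $\mu$ belongs to the set reported at $\mathbf x$. For example, one may report $\{\mu:\varphi(\mathbf x,\mu)\ge\zeta\}$ with $\zeta$ uniform on $(0,1)$. Define
$$\operatorname{miss}(\varphi)=\int\{1-\varphi(\mathbf x,\mu_0(\mathbf x))\}\,d\mathbb P_{\mathbf x},\qquad \operatorname{len}(\varphi)=\iint\varphi(\mathbf x,\mu)\,d\mu\,d\mathbb P_{\mathbf x}.$$

The procedure is **$(\alpha,\delta)$-valid** if $\mathbb P\{\operatorname{miss}(\varphi)>\alpha\}\le\delta$ for every $f_0$. This is training-conditional coverage (Vovk, 2012), applied to the mean. It is **marginally valid** if $\mathbb E\operatorname{miss}(\varphi)\le\alpha$ for every $f_0$. Every $(\alpha-\delta,\delta)$-valid procedure is marginally valid. Some exceptional covariate values are unavoidable, since $f_0$ can be changed on a null set.

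### 2.3 Moment Certification Method (MCM)

Call a bounded function $T(s,y)$ a **certificate** if
$$g_T(s,\mu):=E_\mu T(s,y)\ge0\quad\text{for all }s\in\mathcal S,\ \mu\in\mathcal M.$$
It defines $\varphi_T(\mathbf x,\mu)=\{1-g_T(S(\mathbf x),\mu)\}_+$, and
$$\operatorname{miss}(\varphi_T)\le\mathbb E\,g_T(S(\mathbf x),\mu_0(\mathbf x))=\mathbb E\,T(S(\mathbf x),y).\tag{2}$$
The right side can be estimated although $\mu_0$ is never observed. As a guide, the Poisson statistic $(y-m)^2-y$ has mean $(\mu-m)^2$. MCM uses bounded analogues of every even order.

- **(Moment Statistics)** For even $k$ with $2\le k<K$ and an integer $R\ge1$, put $\omega(y)=(1+y^2/R^2)^{-k/2}$. For $0\le i\le k$, let $T_i(m,y)$ be the unique product of $\omega$ with a polynomial of degree at most $k$ such that
$$E_m(T_iD_l)=i!\,1\{l=i\},\qquad0\le l\le k.\tag{3}$$

- **(Library)** Let $\mathcal Q_k^+$ consist of the functions $q(s,u)=\sum_{i=0}^ka_i(s)u^i$ with continuous coefficients such that $q\ge\epsilon(1+u^k)$ for some $\epsilon>0$. Fix a countable subset $\mathcal Q_k^\circ$ that is dense for uniform convergence of the coefficients. Enumerate the triples $(k,R,q)$ with $q\in\mathcal Q_k^\circ$. For the $r$th triple, $r\le n$, and each integer $d\ge0$ with $t:=2^dN^{-1/(2k)}\le1$, form
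$$T(s,y)=\sum_{i=0}^ka_i(s)t^{-i}T_i(m_s,y),\qquad\text{where } N=\frac{n}{2\log(1/\delta)}.\tag{4}$$
Give it weight $w_T=2^{-r}/\{(d+1)(d+2)\}$, and keep it if it is a certificate.

- **(Certification)** Let $\bar T$ and $\hat v_T$ be the sample mean and variance of $T(S(\mathbf x_i),y_i)$, and let $\kappa_T=\log\{2/(\delta w_T)\}$. Accept $T$ if
$$\bar T+\sqrt{\frac{2\hat v_T\kappa_T}{n}}+\frac{14\|T\|_\infty\kappa_T}{3(n-1)}\le\alpha.\tag{5}$$

- **(Confidence Set Construction)** Put $\lambda_T(s)=\int_{\mathcal M}\{1-g_T(s,\mu)\}_+d\mu$. Report $\hat\varphi=\varphi_T$ for an accepted $T$ that minimizes
$$\frac1n\sum_{i=1}^n\lambda_T(S(\mathbf x_i))+\|\lambda_T\|_\infty\sqrt{\frac{\log(n/w_T)}{2n}}.\tag{6}$$
For a nonrandomized interval, report $\hat\mu(\mathbf x)\pm\hat c\,\sigma(S(\mathbf x))$. Here $\hat c$ is the least $c\ge0$ for which some accepted $T$ has $g_T(s,\mu)\ge1$ whenever $|\mu-m_s|>c\sigma(s)$. In either version, report $\mathcal M$ if there is no such $T$.

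## 3 Theoretical Results

In asymptotic statements, the design, the fit $\hat\mu_n$, the summary $S_n$ and the true mean $\mu_n$ may all depend on $n$. The sequence $\tau_n$ is the scale of the error and is unknown to MCM.

**Assumption 1.** $\Theta$ is open and $K\ge3$. The interval $\mathcal M_0$ and the Euclidean set $\mathcal S$ are compact, and $\sigma$ is positive and continuous on $\mathcal S$.

**Assumption 2.** The level $\alpha\in(0,1)$ is fixed, $\delta_n\to0$, $N\to\infty$ and $\tau_n\to0$. The integer $k$ is even and $2\le k<K$.

**Assumption 3.** The limit $\gamma=\lim\tau_n^{-k}N^{-1/2}$ exists and is finite.

**Assumption 4.** Either $K\le k+2$ or $\tau_n^{k+2}N^{1/2}\to0$.

Assumption 1 covers Poisson, binomial with at least two trials, and Gaussian with known variance. The excluded case $K=2$ is the one settled by Barber (2020). Assumptions 3 and 4 only identify $k$ as the largest even order at which the error is detectable. If $N^{-1/4}\lesssim\tau_n\lesssim N^{-a}$ for some $a>0$, every subsequence has a further subsequence along which they hold for some $k$.

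**Proposition 1.** *Under Assumption 1, both versions of MCM are $(\alpha,\delta)$-valid for every $n\ge2$, design and fit. If $\delta_n\to0$, $N\to\infty$ and $\|\hat\mu_n-\mu_n\|_2\to0$, then*
$$\operatorname{len}(\hat\varphi)=O_p\big(\|\hat\mu_n-\mu_n\|_2+N^{-1/4}\big).$$

To state exact constants, let $U_n=\{\mu_n(\mathbf x)-\hat\mu_n(\mathbf x)\}/\tau_n$. We say that $(\mu_n)$ has **profile** $G$ if
$$(S_n(\mathbf x),U_n)\Rightarrow(S,U)\sim G\quad\text{and}\quad \mathbb EU_n^k\to E_GU^k<\infty.$$
The profile may be biased, heteroskedastic or non-normal.

Let $\mathcal Q_k$ consist of all nonnegative $q(s,u)=\sum_{i=0}^ka_i(s)u^i$ with bounded measurable coefficients. Define
$$\mathcal C(q)=E_Gq(S,U)+\gamma\big\{E_G\,a_k(S)^2W_k(S)\big\}^{1/2},\qquad \mathcal L(q)=E_G\int_{\mathbb R}\{1-q(S,u)\}_+du,$$
$$\Lambda_k(\alpha)=\inf\{\mathcal L(q):q\in\mathcal Q_k,\ \mathcal C(q)\le\alpha\}.\tag{7}$$
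This depends on $U$ only through its first $k$ conditional moments. The second term of $\mathcal C$ is the cost of estimating the highest moment, and it is present only at the critical scale $\tau_n\asymp N^{-1/(2k)}$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $E_GU^k<\infty$, and that $S_n(\mathbf x)$ converges weakly to the first marginal of $G$.*

*(i) For every sequence $(\mu_n)$ with profile $G$ and every $\ell>\Lambda_k(\alpha)$, MCM satisfies $\mathbb P\{\operatorname{len}(\hat\varphi)\le\ell\tau_n\}\to1$.*

*(ii) Suppose also that Assumption 4 holds and the designs are nonatomic. Let $\varphi_n$ be any $(\alpha,\delta_n)$-valid procedures, which may know $G$, $\tau_n$ and the design. For every $\ell<\Lambda_k(\alpha)$ there is a sequence $(\mu_n)$ with profile $G$ along which $\mathbb P\{\operatorname{len}(\varphi_n)\le\ell\tau_n\}\to0$.*

*(iii) Suppose that Assumptions 3 and 4 hold with $n$ in place of $N$, and with $\gamma=0$. Then (i) holds for a marginally valid version of MCM. Part (ii) holds for all marginally valid procedures, with the conclusion $\limsup\mathbb P\{\operatorname{len}(\varphi_n)\le\ell\tau_n\}<1$.*

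Thus $\Lambda_k(\alpha)\tau_n$ is the optimal length, and one procedure attains it for all profiles, scales and orders.

The corresponding constant for intervals of the ESM type is
$$c_k(\alpha)=\inf\big\{c>0:\text{some }q\in\mathcal Q_k\text{ has }\mathcal C(q)\le\alpha\text{ and }q(s,u)\ge1\text{ for }|u|>c\sigma(s)\big\}.$$
It is nonincreasing in $\alpha$, so its one-sided limits $c_k(\alpha\pm)$ agree except at countably many levels.

**Theorem 2.** *Under the conditions of Theorem 1(i), $\mathbb P(\hat c\le c\tau_n)\to1$ for every $c>c_k(\alpha-)$. Under the conditions of Theorem 1(ii), let $\hat\mu_n\pm\tilde c_n\sigma(S_n)$ be any $(\alpha,\delta_n)$-valid intervals. For every $0<c<c_k(\alpha+)$ there is a sequence with profile $G$ along which $\mathbb P(\tilde c_n\le c\tau_n)\to0$.*

The most favorable case for a normal interval is that the studentized errors really are standard normal across subjects. In that case we can also give a lower bound at the actual regression function, however smooth it is. Call $\tilde c_n$ a **recalibration rule** if it uses the data only through $(S_n(\mathbf x_i),y_i)_{i\le n}$ and gives an $(\alpha,\delta_n)$-valid interval for every joint law of the summary and the true mean. The value $\hat c$ is such a rule.

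**Theorem 3.** *Let $\gamma=0$ and $U=\sigma(S)Z$, where $Z\sim\mathcal N(0,1)$ is independent of $S$.*

*(i) The value $c_k(\alpha)$ depends only on $k$ and $\alpha$. We have $c_k(\alpha+)>z_{1-\alpha/2}$ for every $k$, and $c_k(\alpha)\to z_{1-\alpha/2}$ as $k\to\infty$. For $\alpha<1/3$,*
$$c_2(\alpha)=\alpha^{-1/2},\qquad c_4(\alpha)=\Big\{1+\sqrt{2(1-\alpha)/\alpha}\Big\}^{1/2}.$$
*If $\sigma\equiv1$, then $2z_{1-\alpha/2}<\Lambda_k(\alpha)\le2c_k(\alpha)$, and $\Lambda_2(\alpha)=\frac43\alpha^{-1/2}$ for $\alpha<1/3$.*

*(ii) Suppose that Assumptions 1, 2 and 4 hold. Let $(\mu_n)$ be any sequence for which the conditional law of $U_n/\sigma(S_n)$ given $S_n$ converges weakly to $\mathcal N(0,1)$ in probability. Along this sequence, every recalibration rule satisfies $\mathbb P(\tilde c_n\le c\tau_n)\to0$ for all $0<c<c_k(\alpha+)$.*

Under normal errors the normal interval does cover. Theorem 3 says that the calibration data cannot establish this, because they are indistinguishable from data under which it fails.

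The last result concerns fits faster than $N^{-1/4}$. Its lower bound holds at a fixed regression function and for all procedures.

**Theorem 4.** *Suppose that Assumption 1 holds, $\delta_n\to0$ and $N\to\infty$. Fix a nonatomic design and $\mu_0:\mathcal X\to\mathcal M_0$. Let $b(\mathbf x)=W_2(\mu_0(\mathbf x))^{1/5}$ and $\bar b=\mathbb Eb(\mathbf x)$, and let $\alpha$ satisfy $3\alpha\|b\|_\infty\le\bar b$. Put*
$$\Lambda^*=\frac{4}{3\sqrt\alpha}\Big\{\mathbb E\,W_2(\mu_0(\mathbf x))^{1/5}\Big\}^{5/4}.$$

*(i) All $(\alpha,\delta_n)$-valid procedures, however they use the $n$ observations, satisfy $\mathbb P\{\operatorname{len}(\varphi_n)\le\ell N^{-1/4}\}\to0$ at $\mu_0$ for every $\ell<\Lambda^*$.*

*(ii) Suppose that a fit trained on $o(n)$ of the observations has $\|\hat\mu-\mu_0\|_2=o_p(N^{-1/4})$. Then MCM on the remaining observations, with $S=\hat\mu$, satisfies $\mathbb P\{\operatorname{len}(\hat\varphi)\le\ell N^{-1/4}\}\to1$ for every $\ell>\Lambda^*$.*

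*Remark.* Under their Assumptions 1–3, Theorem 1 of Meng and Li (2025) bounds the risk of a bounded network trained on $r$ observations by $C\phi_rL\log^2r$. Here $\phi_r=\max_jr^{-2m_j^*/(2m_j^*+t_j)}$, the $m_j^*$ and $t_j$ are the effective smoothness and dimension of the layers of $f_0$, and the depth $L$ is polylogarithmic. Their risk is equivalent to squared $L^2$ error, so the bound passes to ensemble averages. If $m_j^*>t_j/2$ for all $j$, training with $r\asymp n/\log n$ meets the condition in (ii). The calibrated DNN is then efficient among all valid procedures. No condition on the Hoeffding projection is needed, and a failure of smoothness or optimization affects only the length.

## 4 Numerical Illustration

Let $\tau_n=n^{-a}$ with $0<a<1/4$ and $1/(4a)$ not an integer, and let $\log(1/\delta_n)=n^{o(1)}$. Then $\gamma=0$ and
$$k=2\min\big\{\lfloor1/(4a)\rfloor,\ \lfloor(K-1)/2\rfloor\big\}.$$
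Table 1 evaluates the constants for standard normal errors. Its entries are calculated, not simulated. The bound 2.20 comes from $q(u)=(u^2-1/2)^2/45$.

**Table 1.** Optimal 95% half-lengths in units of $\tau_n$, for Poisson or Gaussian outcomes.

| Error exponent | $k$ | Interval, $c_k$ | Randomized set, $\Lambda_k/2$ |
|---|---|---|---|
| $1/8<a<1/4$ | 2 | 4.47 | 2.98 |
| $1/12<a<1/8$ | 4 | 2.68 | at most 2.20 |
| $a\downarrow0$ | $\to\infty$ | $\to1.96$ | $\to1.96$ |

A more accurate network gives shorter intervals but needs a larger multiplier, because less of its error distribution can be observed. For binomial outcomes with five trials, as simulated by Meng and Li (2025), $k$ never exceeds 4.

For Poisson outcomes in the regime of Theorem 4, $W_2(\mu)=2\mu^2$. The sets that attain the bound in the proof have expected width proportional to $\mu_0(\mathbf x)^{2/5}$.

## 5 Discussion

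In a GNRM with more than two outcome values, inference on subject-specific means needs no theory of the trained network. Its exact cost is given by the moment problem (7).

The scope of the results deserves comment. Validity depends on model (1) and can fail under underdispersion. On the other hand, MCM reads only $(S,y)$, so $\mathbf x$ may include unobserved risk factors. Theorems 1 and 2 treat the fit as given, and their least favorable regression functions are rough. A procedure that discovers further structure in the errors can do better on those instances, although it cannot cross the bound in Theorem 4. Finally, the library in MCM is designed to prove optimality, and we have not studied its efficient computation or small-sample length. Validity is unaffected if it is replaced by a few certificates chosen on the training data.

---

# Supplementary Material

## A Additional Lemmas and Proofs of Theorems

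### A.1 Preliminaries

Assumption 1 holds throughout, and $k$ is even with $2\le k<K$. The lemmas are proved in Section B. The first two show that every polynomial in $\mathcal Q_k^+$ is realized by certificates at small scales.

**Lemma 1.** *The $T_i$ are well defined, bounded and continuous on $\mathcal M_0\times\mathbb R$. For $m\in\mathcal M_0$ and $\mu\in\mathcal M$:*

*(a) $|E_\mu T_i(m,y)-(\mu-m)^i|\le C|\mu-m|^k\min(|\mu-m|,1)$;*

*(b) $\inf_{|\mu-m|\ge\eta}E_\mu T_k(m,y)>0$ for every $\eta>0$;*

*(c) $W_{k,R}(m):=E_mT_k^2\to W_k(m)$ uniformly as $R\to\infty$.*

**Lemma 2.** *Fix $q\in\mathcal Q_k^+$ and $R$, define $T$ by (4), and put $u=(\mu-m_s)/t$. There are constants $A,C$ such that, for all small $t$, $T$ is a certificate, $g_T\ge1$ and $q\ge1$ for $|u|\ge A$, and*
$$|g_T(s,\mu)-q(s,u)|\le Cu^k\min(t|u|,1).$$

For a Markov kernel $H$ from $\mathcal X$ to $\mathcal M$, let $\mathbb P_H$ be the law of the data when each subject independently draws $\mu\sim H_{\mathbf x}$ and then $y\sim P_\mu$. Put $\operatorname{miss}_H(\varphi)=\iint(1-\varphi)\,dH_{\mathbf x}\,d\mathbb P_{\mathbf x}$.

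**Lemma 3.** *Let the design be nonatomic.*

*(a) An $(\alpha,\delta)$-valid procedure has $\mathbb P_H\{\operatorname{miss}_H(\varphi)>\alpha\}\le\delta$. A marginally valid one has $\mathbb E_H\operatorname{miss}_H(\varphi)\le\alpha$.*

*(b) Take an event $\mathcal E$, finitely many bounded measurable functions $b_l(\mathbf x,\mu)$, and $\epsilon>0$. There is a measurable $\mu_0$, with $\mu_0(\mathbf x)$ in the convex hull of the support of $H_{\mathbf x}$, such that $\mathbb P_{\mu_0}(\mathcal E)\le\mathbb P_H(\mathcal E)+\epsilon$ and each $\mathbb Eb_l(\mathbf x,\mu_0(\mathbf x))$ is within $\epsilon$ of $\iint b_l\,dH_{\mathbf x}\,d\mathbb P_{\mathbf x}$.*

For two laws of one observation with positive densities $p,p'$, let $\chi=\int(p-p')^2/\min(p,p')$. Denote the laws of $n$ observations by $\mathbb P$ and $\mathbb P'$.

**Lemma 4.** *If $\limsup N\chi<1$ and $\mathbb P'(\mathcal E_n)\le\delta_n\to0$, then $\mathbb P(\mathcal E_n)\to0$. If $n\chi\to0$, then $\|\mathbb P-\mathbb P'\|_{TV}\to0$.*

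Near $\mathcal M_0$ we have $|\log(p_\mu/p_m)|\le C|\mu-m|(1+|y|)$. Fix $\eta>0$ with $\sup_{m\in\mathcal M_0}E_me^{4\eta|y|}<\infty$. For fixed $r$ and $A$, Taylor's theorem gives, uniformly over $m\in\mathcal M_0$, $|u|\le A$ and small $\tau$,
$$\frac{p_{m+\tau u}}{p_m}=\sum_{i=0}^r\frac{(\tau u)^i}{i!}D_i+O(\tau^{r+1}e^{\eta|y|}),\qquad\frac{p_{m+\tau u}}{p_m}\ge e^{-C\tau(1+|y|)}.\tag{8}$$

Let $\bar k=\min(k+1,K-1)$. For $i\le\bar k$, put $\tilde T_i=i!V^i\pi_i/E_m\pi_i^2$ and
$$e_{i,\tau}(m,u)=\tau^{-i}E_{m+\tau u}\tilde T_i(m,y).$$
Then $E_m\tilde T_i^2=W_i$ and $e_{0,\tau}=1$. By (8) and orthogonality, $e_{i,\tau}(m,u)\to u^i$ as $\tau\to0$, uniformly over $m\in\mathcal M_0$ and bounded $u$.

**Lemma 5.** *The following hold uniformly over $m\in\mathcal M_0$ as $\tau\to0$.*

*(a) Fix $\bar k+1$ distinct nodes. For any $d_0,\dots,d_{\bar k}$ there is a unique signed measure $\Sigma$ on the nodes with $\int e_{i,\tau}\,d\Sigma=d_i$ for all $i$. Its total variation is at most $C\max_i|d_i|$, where $C$ depends only on the nodes.*

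*(b) Let $H,H'$ be laws on a fixed interval $[-A,A]$ with $\int e_{i,\tau}\,d(H'-H)=h1\{i=k\}$ for $0\le i\le\bar k$. The densities $\int p_{m+\tau u}\,dH$ and $\int p_{m+\tau u}\,dH'$ satisfy, uniformly in $H,H'$,*
$$\chi^{1/2}\le\{1+o(1)\}\tau^k|h|W_k(m)^{-1/2}+C\tau^{k+2}1\{K>k+2\}.$$

The last lemma produces least favorable error distributions.

**Lemma 6.** *Let $\beta_1,\dots,\beta_J>0$ sum to one, and let $G_j$ be laws on $\mathbb R$ with finite $k$th moments. Let $\bar W_j>0$, $\gamma'\ge0$ and $\alpha'>0$. Let $\Phi$ be a nonempty, convex, weak-star compact set of $J$-tuples of $[0,1]$-valued functions in $L^\infty(\mathbb R)$. Suppose that*
$$\sum_j\beta_j\int q_j\,dG_j+\gamma'\Big(\sum_j\beta_j\bar W_ja_{jk}^2\Big)^{1/2}\ge\alpha'\tag{9}$$
*whenever the polynomials $q_j=\sum_{i\le k}a_{ji}u^i$ satisfy $q_j\ge1-\varphi_j$ a.e. for some $(\varphi_j)\in\Phi$.*

*Then for every $\epsilon\in(0,\alpha')$ there are compactly supported, absolutely continuous laws $G_j'$ and numbers $h_j$ such that*
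$$\sum_j\frac{\beta_jh_j^2}{\bar W_j}\le\gamma'^2,\qquad\Big|\int u^i\,d(G_j'-G_j)-h_j1\{i=k\}\Big|\le\epsilon\quad(i\le k),\tag{10}$$
$$\sum_j\beta_j\int(1-\varphi_j)\,dG_j'\ge\alpha'-\epsilon\quad\text{for all }(\varphi_j)\in\Phi.\tag{11}$$

### A.2 Proof of Theorem 1

Both $\mathcal C$ and $\mathcal L$ are convex. A small multiple of $1+u^k$ is feasible at any positive level and has finite $\mathcal L$. Hence $\Lambda_k$ is finite and convex on $(0,\infty)$, and so it is continuous.

**Part (i).** It suffices to find, in every subsequence, a further subsequence along which the claim holds. Let
$$d_n=\max\{0,\lceil\log_2(\tau_nN^{1/(2k)})\rceil\},\qquad t_n=2^{d_n}N^{-1/(2k)}.$$
Since $\gamma<\infty$, we may assume $t_n/\tau_n\to\theta\in[1,\infty)$. Replacing $\tau_n$ by $t_n$ changes $(U,\gamma,\Lambda_k)$ to $(U/\theta,\gamma\theta^{-k},\Lambda_k/\theta)$, as the substitution $q(s,\theta u)$ shows. We may therefore assume $\tau_n=t_n$.

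By continuity of $\Lambda_k$, choose $q\in\mathcal Q_k$ with $\mathcal C(q)<\alpha$ and $\mathcal L(q)<\ell$. Its coefficient vector takes values in a compact convex set of nonnegative polynomials. Approximate this vector $G$-almost everywhere by continuous functions, project these onto that set, and add $\epsilon(1+u^k)$ for a fixed small $\epsilon$. The integrands of $\mathcal L$ now have a common bounded support, so dominated convergence preserves both strict inequalities. By density we may take $q\in\mathcal Q_k^\circ$. By Lemma 1(c), fix $R$ with
$$E_Gq+\gamma(E_Ga_k^2W_{k,R})^{1/2}<\alpha.\tag{12}$$

By Lemma 2, the corresponding $T$ at scale $\tau_n$ belongs to the library for large $n$. The variables $U_n^k$ are uniformly integrable, so the same lemma gives $\mathbb ET\to E_Gq$. Also $\|T\|_\infty=O(\tau_n^{-k})=O(\sqrt N)=o(\sqrt n)$, so $\bar T-\mathbb ET=o_p(1)$.

Next, $\tau_n^kT=a_kT_k+O(\tau_n)$ uniformly, and $\mu_n-\hat\mu_n\to0$ in probability. Since $P_\mu$ is continuous in total variation,
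$$\tau_n^{2k}\hat v_T\le E_Ga_k^2W_{k,R}+o_p(1).$$
Finally, $\kappa_T=\log(1/\delta_n)+O\{\log(d_n+2)\}$, so
$$\frac{2\kappa_T\tau_n^{-2k}}{n}=\frac{4^{-kd_n}\kappa_T}{\log(1/\delta_n)}\to\gamma^2.$$
The last term on the left of (5) is therefore $O(\tau_n^k)$. By (12), $T$ is accepted with probability tending to one.

Lemma 2 also gives $\lambda_T(s)/\tau_n\to\int\{1-q(s,u)\}_+du$ uniformly in $s$, and the limit is continuous. Thus (6) equals $\tau_n\{\mathcal L(q)+o_p(1)\}$ at $T$. By Hoeffding's inequality and $\sum w_T\le1$, with probability at least $1-1/n$ the criterion (6) bounds the true length for every member of the library. This proves (i).

**Part (ii).** We may assume $\ell\ge0$. Choose $\ell'>\ell$, $\alpha'>\alpha$ and $\rho<1$ such that $\ell'<\Lambda_k(\alpha'/\rho)$. Put $\alpha''=(\alpha+\alpha')/2$, and fix a small $\epsilon>0$.

*Step 1: least favorable errors.* Partition $\mathcal S$ into finitely many $G$-continuity sets of diameter at most $\epsilon$, on each of which $\inf W_k\ge\rho\sup W_k$. Let $A_1,\dots,A_J$ be the cells of positive mass $\beta_j$, so that $\mathbb P(S_n\in A_j)\to\beta_j$. Let $G_j$ be the law of $U$ given $S\in A_j$, and put $\bar W_j=\sup_{A_j}W_k$.

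Let $\Phi$ consist of the $[0,1]$-valued tuples with $\sum_j\beta_j\int\varphi_j\le\ell'$. This set is convex and weak-star compact. Suppose that $q_j\ge1-\varphi_j$ a.e. for such a tuple. Define $q=q_j$ on $A_j$ and $q=1$ on the remaining cells. Then $q\in\mathcal Q_k$ and $\mathcal L(q)\le\ell'$, so $\mathcal C(q)>\alpha'/\rho$. Hence (9) holds with $\gamma'=\rho\gamma$, and Lemma 6 provides $G_j'$ and $h_j$.

*Step 2: exact matching.* In this step $C$ depends only on $k$. Move the far tail of $G_j$ to zero, obtaining a compactly supported $\tilde G_j$ with $\int(1+u^k)\,d|\tilde G_j-G_j|\le\epsilon$.

If $\bar k=k+1$, let $d=\int u^{k+1}d(G_j'-\tilde G_j)$ and add to $\tilde G_j$ an atom of mass $|d|/M^{k+1}$ at $M\operatorname{sign}(d)$. Because $k+1$ is odd, the moments of order $k+1$ now agree. For large $M$, the atom contributes at most $\epsilon$ to the integral of $1+u^k$.

By (10), for large $n$, all $m\in\mathcal M_0$ and all $0\le i\le\bar k$,
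$$\Big|\int e_{i,\tau_n}\,d(G_j'-\tilde G_j)-h_j1\{i=k\}\Big|\le4\epsilon.$$
Lemma 5(a) gives a signed measure $\Sigma=\Sigma^+-\Sigma^-$ on $\{0,\dots,\bar k\}$ whose addition to $G_j'$ removes these discrepancies. It is continuous in $m$ and has total variation at most $C\epsilon$. By the equation for $i=0$, the measures $\tilde G_j+\Sigma^-$ and $G_j'+\Sigma^+$ have the same mass, which lies in $[1,1+C\epsilon]$.

Normalize them to laws $H_{j,m}$ and $H'_{j,m}$. These are supported on a fixed compact interval and satisfy the hypothesis of Lemma 5(b) with some $|h|\le|h_j|$. Moreover,
$$\|H'_{j,m}-G_j'\|_{TV}\le C\epsilon,\qquad\int(1+u^k)\,d|H_{j,m}-G_j|\le C\epsilon\int(1+u^k)\,dG_j.\tag{13}$$

*Step 3: testing.* Define kernels $H$ and $H'$ by $\mu=\hat\mu_n(\mathbf x)+\tau_nu$. When $S_n(\mathbf x)\in A_j$, draw $u$ from $H_{j,\hat\mu_n(\mathbf x)}$ or $H'_{j,\hat\mu_n(\mathbf x)}$, respectively. On the remaining cells, take $u=0$.

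Integrate Lemma 5(b) over $\mathbf x$ and use Assumption 4. If $\gamma=0$, all $h_j$ vanish and $N\chi\to0$. If $\gamma>0$, then (10) gives
$$\limsup N\chi\le\gamma^{-2}\sum_j\frac{\beta_jh_j^2}{\rho\bar W_j}\le\rho<1.$$

Let $\mathcal E_n=\{\operatorname{len}(\varphi_n)\le\ell\tau_n\}$, and extend $\varphi_n$ by zero outside $\mathcal M$. For fixed data, let $\varphi_j(u)$ be the average of $\varphi_n(\mathbf x,\hat\mu_n(\mathbf x)+\tau_nu)$ given $S_n(\mathbf x)\in A_j$. For large $n$, this tuple lies in $\Phi$ on $\mathcal E_n$. By (11) and (13), on $\mathcal E_n$,
$$\operatorname{miss}_{H'}(\varphi_n)\ge\alpha'-C\epsilon-o(1)\ge\alpha''>\alpha,\tag{14}$$
provided $\epsilon$ is small. Lemma 3(a) gives $\mathbb P_{H'}(\mathcal E_n)\le\delta_n$. Lemma 4 then gives $\mathbb P_H(\mathcal E_n)\to0$.

*Step 4: return to regression functions.* Measure the distance between two laws of $(s,u)$ by their bounded Lipschitz distance plus the absolute difference of their $k$th moments in $u$. By (13) and the choice of cells, the law of $(S_n,u)$ under $H$ is within $C\epsilon(1+E_GU^k)+o(1)$ of $G$.

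This law is supported on a compact set, on which the bounded Lipschitz unit ball has a finite uniform $\epsilon$-net. Apply Lemma 3(b), with tolerance $1/n$, to the functions in this net and to $u^k$. We obtain $\mu_n$ with $\mathbb P_{\mu_n}(\mathcal E_n)\to0$ for which the law of $(S_n,U_n)$ is within $C\epsilon(1+E_GU^k)+o(1)$ of $G$. Letting $\epsilon$ decrease to zero sufficiently slowly with $n$ proves (ii).

**Part (iii).** Run MCM at levels $(\alpha-\delta_n,\delta_n)$, with $\delta_n\to0$ slowly enough that $\tau_n^k\sqrt N\to\infty$. It is marginally valid. The proof of (i) applies because (12) is strict.

For the lower bound, (14), Lemma 3(a) and Markov's inequality give $\mathbb P_{H'}(\mathcal E_n)\le\alpha/\alpha''$. Now $n\chi\to0$, so $\limsup\mathbb P_H(\mathcal E_n)\le\alpha/\alpha''<1$. This bound does not depend on $\epsilon$, and Step 4 applies unchanged. ∎

### A.3 Proof of Proposition 1

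We use Theorem 4 of Maurer and Pontil (2009). For $n\ge2$ iid variables in $[0,1]$ with sample variance $\hat v$, with probability at least $1-\delta$ the expectation exceeds the sample mean by at most
$$\sqrt{2\hat v\log(2/\delta)/n}+7\log(2/\delta)/\{3(n-1)\}.$$
Rescale each $T$, apply this at level $\delta w_T$, and take a union bound. With probability at least $1-\delta$, every accepted $T$ has $\mathbb ET\le\alpha$. Validity of $\hat\varphi$ follows from (2). For the interval, the indicator of noncoverage is at most $g_T$, so the same bound applies. This argument involves only the joint law of the summary and the true mean.

Suppose that the length bound fails. Along a subsequence there is then $\tau_n\to0$ such that $\tau_n/(\|\hat\mu_n-\mu_n\|_2+N^{-1/4})\to\infty$ and $\mathbb P\{\operatorname{len}(\hat\varphi)>\tau_n\}$ stays away from zero. Pass to a further subsequence along which $S_n$ converges weakly. For $k=2$, the profile has $U=0$ and $\gamma=0$. Taking $q=u^2/\epsilon^2$ shows that $\Lambda_2=0$, which contradicts Theorem 1(i). ∎

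### A.4 Proof of Theorem 2

Let $c>c_k(\alpha-)$. There is $q\in\mathcal Q_k$ with $\mathcal C(q)<\alpha$ and $q\ge1$ for $|u|>c\sigma(s)$. In the variable $v=u/\sigma(s)$, the constraint $q\ge1\{|v|>c\}$ defines a closed convex set of polynomials that does not depend on $s$. Carry out the approximation in the proof of Theorem 1(i) within this set.

Because of the added term $\epsilon(1+u^k)$, the resulting $q\in\mathcal Q_k^\circ$ can be chosen with $q\ge1+\epsilon/2$ for $|u|>c\sigma(s)$. By Lemma 2, $g_T\ge1$ there for large $n$. The certificate is accepted with probability tending to one, which proves the upper bound.

For the lower bound, choose $c'>c$, $\alpha'>\alpha$ and $\rho<1$ with $c'<c_k(\alpha'/\rho)$. In Step 1 above, take cells small enough that $\sigma_j=\sup_{A_j}\sigma$ satisfies $c\sigma_j\le c'\sigma(s)$ on $A_j$. Let $\Phi$ contain the single tuple $\varphi_j=1\{|u|\le c\sigma_j\}$.

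If $q_j\ge1-\varphi_j$ a.e., the associated $q$ is at least one for $|u|>c'\sigma(s)$. Hence $\mathcal C(q)>\alpha'/\rho$, and (9) holds. On $\mathcal E_n=\{\tilde c_n\le c\tau_n\}$, the rescaled intervals in cell $j$ lie inside $[-c\sigma_j,c\sigma_j]$, so (14) holds. The rest of the proof is unchanged. ∎

### A.5 Proof of Theorem 3

**Part (i).** For $c_k$, the substitution $u=\sigma(s)v$ reduces the problem to $\sigma\equiv1$. Averaging $q$ over $S$ then preserves $\mathcal C$ and the constraints, and does not increase $\mathcal L$. We may thus take $q$ free of $s$. Clearly $\Lambda_k\le2c_k$.

The nonnegative polynomials of degree at most $k$ with $Eq(Z)\le\alpha$ form a compact set. By Fatou's lemma, $\mathcal L$ attains its minimum there. The minimizer gives $\varphi=(1-q)_+$ with $E\varphi(Z)\ge1-\alpha$. By the Neyman–Pearson lemma, $\int\varphi\ge2z_{1-\alpha/2}$, with equality only if $\varphi=1\{|u|\le z_{1-\alpha/2}\}$ a.e. Since $\varphi$ is continuous, the inequality is strict. Continuity of $\Lambda_k$ now gives
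$$c_k(\alpha+)\ge\Lambda_k(\alpha)/2>z_{1-\alpha/2}.$$

Suppose that $0<c<c_k(\alpha')$. Apply Lemma 6 with $J=1$, $\gamma'=0$ and $\Phi=\{1_{[-c,c]}\}$. For every small $\epsilon$ it gives a compactly supported law $G'$ with
$$\Big|\int v^i\,dG'-EZ^i\Big|\le\epsilon\quad(i\le k),\qquad G'(|v|>c)\ge\alpha'-\epsilon.\tag{15}$$
The sequence $c_k(\alpha)$ is nonincreasing. If $c$ is below its limit, use (15) with $\alpha'=\alpha$ and $\epsilon=1/k$. By the method of moments these laws converge to $\mathcal N(0,1)$, so $P(|Z|\ge c)\ge\alpha$. Hence the limit is $z_{1-\alpha/2}$.

Each explicit value follows from a feasible polynomial and a law with the same first $k$ moments as $Z$.

- For $c_2$, the polynomial $v^2/c^2$ has mean $c^{-2}$. For $c>1$, the symmetric law with mass $c^{-2}$ on $\{\pm c\}$ and the rest at zero matches two moments.
- For $c_4$, let $c^2>3$, $v_0^2=1-2/(c^2-1)$ and $p_c=2/\{2+(c^2-1)^2\}$. The polynomial $(v^2-v_0^2)^2/(c^2-v_0^2)^2$ has mean $p_c$. The symmetric law with mass $p_c$ on $\{\pm c\}$ and the rest on $\{\pm v_0\}$ matches four moments.
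- For $\Lambda_2$, the polynomial $\alpha v^2$ has $\mathcal L=\frac43\alpha^{-1/2}$. The law with mass $3\alpha$ spread uniformly on $[-\alpha^{-1/2},\alpha^{-1/2}]$ and the rest at zero matches two moments. Integrating any feasible $q$ against it gives $\alpha\ge3\alpha-\frac32\alpha^{3/2}\mathcal L(q)$.

In the first two cases, any polynomial that satisfies the constraint at a threshold below $c$ has mean at least $c^{-2}$ or $p_c$, respectively. Solving $c^{-2}=\alpha$ and $p_c=\alpha$ gives the formulas.

**Part (ii).** Choose $\alpha'>\alpha$ with $c<c_k(\alpha')$, and $\epsilon_0>0$ with $(1-\epsilon_0)\alpha'>\alpha$. Let $\Gamma$ be the Gauss–Hermite quadrature law on $k+2$ nodes. It has positive weights and the same moments as $Z$ through order $k+1$.

Take $G'$ from (15). Add a distant atom to $(1-\epsilon_0)G'+\epsilon_0\Gamma$, as in Step 2 of Section A.2. This gives a measure $G''$ whose moments of orders $0,\dots,k+1$ are within $2\epsilon$ of those of $Z$.

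Let $H_s$ be the restriction to $[-A,A]$ of the conditional law of $U_n/\sigma(s)$ given $S_n=s$. For large $A$, its moments of these orders are also within $2\epsilon$ of those of $Z$, for all $s$ in a set of probability tending to one.

For such $s$, apply Lemma 5(a) with $\tau=\tau_n\sigma(s)$ and $\bar k+1$ of the nodes of $\Gamma$. It gives $\Sigma_s$ of total variation at most $C\epsilon$ with
$$\int e_{i,\tau}\,d(G''+\Sigma_s-H_s)=0,\qquad0\le i\le\bar k.$$
If $\epsilon$ is small relative to $\epsilon_0$, then $H_s':=G''+\Sigma_s\ge(1-\epsilon_0)G'$, and $H_s'$ has the same mass as $H_s$.

Form an alternative joint law of the summary and the true mean by replacing $H_s$ with $H_s'$ for these $s$, leaving everything else unchanged. The quantity $\chi$ is homogeneous of degree one and does not increase when a common density is added to both arguments. So Lemma 5(b) with $h=0$, together with Assumption 4, gives $N\chi\to0$.

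Under the alternative, on the event $\{\tilde c_n\le c\tau_n\}$ the noncoverage is at least
$$\{1-o(1)\}(1-\epsilon_0)(\alpha'-\epsilon)>\alpha.$$
This event therefore has probability at most $\delta_n$ under the alternative. Lemma 4 completes the proof. ∎

### A.6 Proof of Theorem 4

Put $\tau_n=N^{-1/4}$ and $r_0=\bar b^{1/4}\alpha^{-1/2}$, so that $\Lambda^*=\frac43r_0\bar b$.

**Part (i).** Choose $\rho\in(0,1)$ with $\ell<\rho\Lambda^*$. Define $H'$ by $\mu=\mu_0(\mathbf x)+\tau_nu$. With probability $3\alpha b(\mathbf x)/\bar b$, let $u$ be uniform on $[-\rho r_0b(\mathbf x),\rho r_0b(\mathbf x)]$, and otherwise let $u=0$. Then $u$ has conditional mean zero and conditional variance $v(\mathbf x)=\rho^2b(\mathbf x)^3\bar b^{-1/2}$.

We have $V^2D_2=(y-m)^2-V'(m)(y-m)-V(m)$. Since $E_m(y-m)^3=VV'$, this polynomial is orthogonal to $1$ and $y$, so it equals $\pi_2$. Hence $E_m(D_2/2)^2=1/W_2$. By (8) with $r=2$, the laws of one observation under $\mu_0$ and $H'$ satisfy
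$$N\chi\to\mathbb E\frac{v(\mathbf x)^2}{W_2(\mu_0(\mathbf x))}=\rho^4<1.$$

The uniform components have total mass $3\alpha$, and their density in $\mu$ is the constant $3\alpha/(2\rho r_0\bar b\tau_n)$. Therefore
$$\operatorname{miss}_{H'}(\varphi_n)\ge3\alpha-\frac{3\alpha\operatorname{len}(\varphi_n)}{2\rho r_0\bar b\tau_n}.$$
This exceeds $\alpha$ whenever $\operatorname{len}(\varphi_n)\le\ell\tau_n$. Lemmas 3(a) and 4 give (i).

**Part (ii).** By passing to subsequences and conditioning on the training data, we may assume that $\|\hat\mu-\mu_0\|_2/\tau_n\to0$ deterministically. The calibration sample has size $n\{1-o(1)\}$. Thus $k=2$, $\gamma=1$, and the profile is the law of $(\mu_0(\mathbf x),0)$. The polynomial $q(s,u)=u^2/\{r_0^2W_2(s)^{2/5}\}$ has
$$\mathcal C(q)=r_0^{-2}\bar b^{1/2}=\alpha,\qquad\mathcal L(q)=\tfrac43r_0\bar b=\Lambda^*.$$
Theorem 1(i) applies. ∎

## B Proofs in Section A

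### B.1 Proof of Lemma 1

Since $k<K$, the form $E_m(\omega PQ)$ is an inner product on polynomials of degree at most $k$. The polynomials $D_0,\dots,D_k$ are a basis of that space. So (3) has a unique solution, with coefficients continuous in $m$. Each $T_i$ extends continuously to the compact set $\mathcal M_0\times[-\infty,\infty]$ and is therefore bounded.

By (3), the derivatives of $\mu\mapsto E_\mu T_i$ at $m$ agree with those of $(\mu-m)^i$ through order $k$. The next derivative is bounded near $\mathcal M_0$. This proves (a) for small $|\mu-m|$, and boundedness of $T_i$ proves it elsewhere.

For (b), equation (3) shows that $T_k$ is a positive multiple of $\omega\pi$, where $\pi$ is the monic orthogonal polynomial of degree $k$ for $\omega\,dP_m$. Since $k<K$, it has $k$ simple zeros strictly between the endpoints $y_-$ and $y_+$ of the support.

Let $\mu\ne m$, and let $\theta\ne0$ be the difference of their canonical parameters. Let $I$ be the polynomial of degree less than $k$ that interpolates $e^{\theta y}$ at the zeros of $\pi$. The interpolation remainder is $e^{\theta y}-I(y)=\pi(y)\theta^ke^{\theta\xi(y)}/k!$ for some $\xi(y)$. Orthogonality and the evenness of $k$ give
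$$E_m(\omega\pi e^{\theta y})=E_m\{\omega\pi(e^{\theta y}-I)\}=\frac{\theta^k}{k!}E_m\big(\omega\pi^2e^{\theta\xi(y)}\big)>0.$$
Thus $E_\mu T_k>0$ for all $\mu\ne m$.

It remains to treat the ends of $\mathcal M$. As the canonical parameter increases to $\sup\Theta$, the probability of $\{y\le y_0\}$ tends to zero for each $y_0<y_+$. If $\sup\Theta=\infty$, this follows by comparison with $\{y>y_1\}$ for $y_0<y_1<y_+$. If $\sup\Theta<\infty$, then $\psi\to\infty$ by openness of $\Theta$ and Fatou's lemma, while the unnormalized mass of $\{y\le y_0\}$ stays bounded. The lower end is symmetric.

So $P_\mu$ converges weakly on $[-\infty,\infty]$ to the point mass at $y_\pm$, where $T_k$ is positive. Hence $E_\mu T_k(m,y)$ extends continuously to $\mathcal M_0\times\overline{\mathcal M}$, with the closure taken in $[-\infty,\infty]$, and the extension is positive off the diagonal. Compactness gives (b).

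Finally, $0\le1-\omega\le ky^2/(2R^2)$. All moments of $\omega\,dP_m$ and $\omega^2dP_m$ therefore converge uniformly to those of $P_m$. When $\omega=1$, the solution of (3) for $i=k$ is $\tilde T_k$. This proves (c). ∎

### B.2 Proof of Lemma 2

For $t\le1$, Lemma 1(a) and $t^{-i}\le t^{-k}$ give the displayed bound. Let $q\ge\epsilon(1+u^k)$, so that $a_k\ge\epsilon$, and choose $\eta'>0$ with $C\eta'\le\epsilon/2$.

If $|\mu-m_s|\le\eta'$, the displayed bound gives $g_T\ge\epsilon(1+u^k)/2$. Otherwise Lemma 1(b) gives $g_T\ge\epsilon't^{-k}-Ct^{1-k}$ for some $\epsilon'>0$, and this is at least one for small $t$. Take $A=(2/\epsilon)^{1/k}$. ∎

### B.3 Proof of Lemma 3

Fix $n$ and partition $\mathcal X$ into $M$ cells of probability $1/M$. Attach independent uniform variables $\xi_1,\dots,\xi_M$ to the cells. For $\mathbf x$ in cell $j$, let $\mu_\xi(\mathbf x)$ be the $\xi_j$-quantile of $H_{\mathbf x}$. Draw $\xi$, and then draw the data under $\mu_\xi$.

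When the covariates fall in distinct cells, the responses have the same conditional law as under $\mathbb P_H$. So the marginal law of the data is within $n^2/M$ of $\mathbb P_H$ in total variation.

Condition on the data, the randomization of the procedure, and the $\xi_j$ of the occupied cells. The other $\xi_j$ remain independent and uniform. Thus $\operatorname{miss}(\varphi)$ at $\mu_\xi$ is a sum of independent terms in $[0,1/M]$. Its conditional variance is at most $1/M$, and its conditional mean is within $n/M$ of $\operatorname{miss}_H(\varphi)$. Hence the difference between the two tends to zero in $L^2$ as $M\to\infty$.

Validity holds at every $\mu_\xi$, so $\mathbb P_H\{\operatorname{miss}_H(\varphi)>\alpha+\epsilon\}\le\delta$ for every $\epsilon>0$. Letting $\epsilon\downarrow0$ proves the first claim of (a). The second follows by taking expectations.

Similarly, each $\int b_l(\mathbf x,\mu_\xi(\mathbf x))\,d\mathbb P_{\mathbf x}$ has mean $\iint b_l\,dH_{\mathbf x}\,d\mathbb P_{\mathbf x}$ and variance $O(1/M)$. Also the average of $\mathbb P_{\mu_\xi}(\mathcal E)$ over $\xi$ tends to $\mathbb P_H(\mathcal E)$. For large $M$, some realization of $\xi$ therefore satisfies (b). ∎

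### B.4 Proof of Lemma 4

For $0<a\le1$ and $r>0$, Taylor's theorem gives
$$r^{1+a}\le1+(1+a)(r-1)+\frac{a(1+a)}2\frac{(r-1)^2}{\min(r,1)}.$$
Take $r=p/p'$ and integrate against $p'$. Independence and Hölder's inequality yield
$$\mathbb P(\mathcal E_n)^{1+a}\le\mathbb P'(\mathcal E_n)^a\exp\{na(1+a)\chi/2\}\le\exp\big[-a\log(1/\delta_n)\{1-(1+a)N\chi\}\big].$$
For a small fixed $a$, the right side tends to zero. For the second claim, the chi-squared divergence between the product laws is at most $e^{n\chi}-1$. ∎

### B.5 Proof of Lemma 5

The matrix of the $e_{i,\tau}$ evaluated at the nodes converges uniformly to an invertible Vandermonde matrix. This proves (a).

For (b), let $p,p'$ be the two mixture densities and put $\Delta=(p'-p)/p_m$. Let $\Pi$ be the orthogonal projection in $L^2(P_m)$ onto polynomials of degree at most $\bar k$. The hypothesis says that $E_m(\Delta\tilde T_i)=\tau^kh1\{i=k\}$ for $i\le\bar k$. Hence
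$$\Pi\Delta=\tau^kh\tilde T_k/W_k.$$

If $K\le k+2$, then $\bar k=K-1$ and $\Pi$ is the identity. Otherwise $\bar k=k+1$, and by (8) $\Delta$ is a polynomial of degree at most $\bar k$ plus a remainder $\varrho=O(\tau^{k+2}e^{\eta|y|})$. In that case
$$\Delta-\Pi\Delta=\varrho-\Pi\varrho=O(\tau^{k+2}e^{\eta|y|}).$$
By (8), $\chi\le E_m\{\Delta^2e^{C\tau(1+|y|)}\}$. Minkowski's inequality and $E_m\tilde T_k^2=W_k$ give the bound. ∎

### B.6 Proof of Lemma 6

We use the minimax theorem of Fan (1953) in the following form. Let $\Psi$ be affine in each argument on the product of a compact convex set and a convex set, and continuous in the first argument. Then $\min\sup\Psi=\sup\min\Psi$.

The first argument consists of $(\varphi_j)\in\Phi$ and polynomials $r_j(u)=\sum_{i=1}^kr_{ji}u^i$ with $|r_{ji}|\le M$. The second consists of compactly supported, absolutely continuous laws $G_j'$ and numbers $h_j$ with $\sum_j\beta_jh_j^2/\bar W_j\le\gamma'^2$. Set
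$$\Psi=\sum_j\beta_j\Big\{\int(1-\varphi_j-r_j)\,dG_j'+\int r_j\,dG_j+h_jr_{jk}\Big\}.$$

Fix the first argument, and let $r_{j0}=\operatorname{ess\,sup}(1-\varphi_j-r_j)$. If some $r_{j0}$ is infinite, so is $\sup\Psi$. Otherwise $q_j=r_{j0}+r_j$ satisfies $q_j\ge1-\varphi_j$ a.e. Maximizing over $G_j'$, and over $h_j$ by Cauchy–Schwarz, shows that $\sup\Psi$ is the left side of (9). Thus $\min\sup\Psi\ge\alpha'$.

It follows that some $G_j'$ and $h_j$ have $\min\Psi\ge\alpha'-\epsilon>0$. For them, $\min\Psi$ equals
$$\min_\Phi\sum_j\beta_j\int(1-\varphi_j)\,dG_j'-M\sum_j\beta_j\sum_{i=1}^k\Big|\int u^i\,d(G_j'-G_j)-h_j1\{i=k\}\Big|.$$
This gives (11). The first term is at most one, so each moment discrepancy is at most $1/(M\min_j\beta_j)$. Taking $M\ge1/(\epsilon\min_j\beta_j)$ gives (10). ∎
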